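\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\Rinf}{\mathbb{R}_*}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\runinsec}[1]{\medskip\noindent\textbf{#1.}\ }

\title{Decoding Hidden Markov Models in $n^{2-\Omega(1/\log\log n)}$ Time\\
per Observation Via Coded Table Lookups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the maximum \emph{a posteriori} decoding
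(\textsc{mapd}) of time-homogeneous Hidden Markov Models with $n$ states that
spends $n^{2-\Omega(1/\log\log n)}$ time on each observation, in the worst case.
The transition probabilities are arbitrary real numbers, and each observation is
processed before the next one is read. The model is preprocessed once, in
$\bigoh(n^{2+\eps})$ time for any fixed $\eps>0$. The same bounds hold for online
matrix-vector $(\max,+)$-multiplication over the reals. For these problems Cairo,
Farina and Rizzi saved a factor $\log n$ over the quadratic bound. Later work
saved $2^{\Omega(\sqrt{\log n})}$, with randomization and amortization, for
matrices having few distinct entries. Our main tool is a data structure for a
tall $0/1$ matrix. It absorbs a vector in less time than it would take to write
down the product, and then returns any requested entry of the product quickly.
\end{abstract}

\section{Introduction}

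A Hidden Markov Model (HMM) is a Markov chain that is seen only through random
symbols emitted by its states. Such models are standard in communication, speech
recognition and sequence analysis. We study time-homogeneous models, in which
one transition matrix governs every step.

\runinsec{Maximum \emph{a posteriori} decoding (\textsc{mapd})}
The \textsc{mapd} problem asks for a likeliest sequence of states behind $m$
observed symbols. On a model with $n$ states, the Viterbi algorithm~\cite{Vit}
solves it with $\bigoh(n^2)$ operations per symbol. It works \emph{online}: after
each symbol it holds an optimal path for the symbols seen so far.

Lifshits et al.~\cite{LMWZ} gained a logarithmic factor for small alphabets.
Cairo, Farina and Rizzi~\cite{CFR} obtained $\bigoh(mn^2/\log n)$ time for every
time-homogeneous model, after polynomial preprocessing. They viewed a Viterbi
step as the $(\max,+)$-product of a fixed matrix with a vector that arrives
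online, and accelerated that product. Their algorithm is deterministic, handles
real weights, and meets its bound on every single observation. We keep all three
properties.

The Boolean case of this product is the OMv problem of Henzinger et
al.~\cite{HKNS}. Williams~\cite{Wil07} saved a factor $\log^2 n$ for it by table
lookup. Larsen and Williams~\cite{LW} saved $2^{\Omega(\sqrt{\log n})}$ with a
randomized algorithm, in the amortized sense. Backurs and Tzamos~\cite{BT}
carried the latter saving over to HMMs with at most $2^{\delta\sqrt{\log n}}$
distinct transition probabilities, for a small constant $\delta>0$. Hu and
Polak~\cite{HP} reduced several other online products to the Boolean one,
including the bounded monotone case of the $(\min,+)$-product.

Backurs and Tzamos also ruled out polynomial speedups of the Viterbi algorithm
under the APSP and weighted clique hypotheses. Alman and Vassilevska
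Williams~\cite{AV} have since refuted these hypotheses, and two real matrices can
now be $(\max,+)$-multiplied deterministically in truly subcubic time;
see~\cite{BZ}. Those algorithms need many vectors at once, whereas each Viterbi
vector depends on the previous product.

\runinsec{Approach}
As in~\cite{CFR}, we cut the matrix into strips of $d$ columns. In each row of a
strip we keep a candidate column, the \emph{pivot}, and improve it using counts
of the columns that beat it. The counts for all rows and all pivots are the
entries of one ordinary product $\bX\bv$, where the $0/1$ matrix $\bX$ is known
in advance. This product has more entries than the strip, so we cannot afford to
compute it. We need fast access to the few entries that are actually used.

To get it, we regard the rows of $\bX$ as points and its columns as polynomials.
Each column $j$ is given a set $S_j$ of variables, and different sets overlap
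little. The vector $\bv$ is encoded as a short list of polynomials, whose values
at a point serve as a table address. One lookup then gives the desired entry of
$\bX\bv$ plus an error. We design the table so that the error due to column $j$
has low degree in the variables of $S_j$. This error can therefore be
interpolated from a very small fraction of the rows, and subtracted.

Several ingredients are known. The first step uses Fredman's trick~\cite{Fre},
buckets as in Matou\v{s}ek's dominance algorithm~\cite{Mat}, and pivots as in the
offline reduction of Chan, Vassilevska Williams and Xu~\cite{CVX}. Deterministic
pivot selection from comparison counts also appears offline, in~\cite{BZ} and in
work of Chan, Itakura, Ma and Yu described in Section~4 of that paper. Access to
selected entries of a product is the central primitive of~\cite{AV}, where both
factors are matrices. Our sets $S_j$ form a Nisan--Wigderson design~\cite{NW};
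similar set systems underlie the induced matchings of Fischer et al.~\cite{FLN}.
Our tables use a majority expansion like the one behind modulus-amplifying
polynomials~\cite{BeT}. Tabulating a polynomial modulo several small primes is an
idea of Kedlaya and Umans~\cite{KU}. Three further tools are credited in
Section~\ref{sec:tools}.

\runinsec{Contributions}
We obtain:
(i) a data structure for selected entries of an online matrix-vector product,
whose cost per vector is smaller than the length of the product
(Lemma~\ref{lem:main});
(ii) deterministic online $(\max,+)$-multiplication by an arbitrary real
$n\times n$ matrix in worst-case time $n^{2-\Omega(1/\log\log n)}$
(Theorem~\ref{thm:mul});
(iii) an online \textsc{mapd} algorithm with the same cost per observation
(Theorem~\ref{thm:mapd}).

The factor saved exceeds $2^{(\log n)^{\beta}}$ for every constant $\beta<1$. It
is still $n^{o(1)}$, and we do not prove a bound of the form
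$\bigoh(n^{2-\delta})$. The constants are very large, so the result is purely
asymptotic and we report no experiments.

\section{Preliminaries}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $\N=\{0,1,\dots\}$ and
$\Rinf=\mathbb{R}\cup\{-\infty\}$. Logarithms are binary, $\log 0=-\infty$, and
$\e$ is Euler's number. For $a,b\in\N^\nu$ we write $b\preceq a$ if $b_i\le a_i$
for all $i$, and we put $|a|=\sum_i a_i$ and $x^a=\prod_i x_i^{a_i}$. For a set
$Z$ of coordinates, $a_Z$ is the restriction of $a$ to $Z$, and $\deg_Z f$ is the
total degree of a polynomial $f$ in the variables indexed by $Z$.

We use a RAM with words of logarithmic length. Real numbers are only added,
subtracted and compared, at unit cost. All algorithms are deterministic and all
bounds are worst-case.

\subsection{Hidden Markov Models (HMMs)}
\begin{defn}
A time-homogeneous HMM of size $n$ has state set $[n]$, an alphabet, an initial
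distribution $\pi$, a transition matrix $\mathcal T$ and an emission matrix
$\mathcal E$. It assigns to states $s_1,\dots,s_m$ and symbols $y_1,\dots,y_m$
the probability
\[
 \pi[s_1]\ \prod_{i=2}^{m}\mathcal T[s_{i-1},s_i]\ \prod_{i=1}^{m}\mathcal E[s_i,y_i].
\]
The \textsc{mapd} problem is to maximize this over the states, given the symbols.
\end{defn}
The model is given by the logarithms of its parameters.

\subsection{The Viterbi algorithm}
Let $\bq_i[s]$ be the largest log-probability of $y_1,\dots,y_i$ jointly with a
path of $i$ states that ends in $s$. Then
$\bq_1[s]=\log\pi[s]+\log\mathcal E[s,y_1]$ and
\begin{equation}\label{eq:viterbi}
 \bq_i[s]=\log\mathcal E[s,y_i]+\max_{s'\in[n]}\{\log\mathcal T[s',s]+\bq_{i-1}[s']\}.
\end{equation}
A maximizing $s'$ is stored as a back-pointer. Following these pointers from a
largest entry of $\bq_m$ gives an optimal path in $\bigoh(m)$ steps.

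\section{Online matrix-vector multiplication problem}

\begin{defn}
The $(\max,+)$-product of $\bA\in\Rinf^{n\times d}$ and $\bb\in\Rinf^d$ is the
vector with entries $(\bA*\bb)[i]=\max_{j\in[d]}\{\bA[i,j]+\bb[j]\}$.
\end{defn}

\begin{prob}[Online real $(\max,+)$-multiplication]\label{prob:mul}
Preprocess $\bA$ so that, for any $\bb$ supplied later, one can return $\bA*\bb$
and a maximizing column for each row.
\end{prob}

Decoding reduces to this problem, as observed in~\cite[Lemma~1]{CFR}.

\begin{lem}\label{lem:viterbi}
If Problem~\ref{prob:mul} on $n\times n$ matrices takes time $T$ per vector after
preprocessing time $U$, then \textsc{mapd} can be solved online in
$\bigoh(T+n)$ time per observation after preprocessing time $\bigoh(U+n^2)$.
\end{lem}
\begin{proof}
Preprocess $\bA[s,s']=\log\mathcal T[s',s]$. The maxima in~\eqref{eq:viterbi}
form the vector $\bA*\bq_{i-1}$, and the maximizing columns are the
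back-pointers.
\end{proof}

\section{From multiplication to selected entries}

The next problem involves only ordinary sums and products of bits.

\begin{prob}[Online selected entries]\label{prob:entries}
Preprocess $\bX\in\{0,1\}^{N\times D}$ to support two operations.
\textsc{load}$(\bv)$ receives a vector $\bv\in\{0,1\}^D$. \textsc{probe}$(i)$
returns the integer $(\bX\bv)[i]$ for the vector loaded last.
\end{prob}

\begin{lem}\label{lem:reduce}
Let $2\le g\le d$ be powers of two and let $n\ge d^3$. Suppose that
Problem~\ref{prob:entries} with $N=2ndg$ and $D=d^9$ can be solved with
preprocessing time $U$, load time $L$ and probe time $P$. Then
Problem~\ref{prob:mul} on $n\times d$ matrices can be solved in time
\[
 \bigoh\bigl(L+n\,(gP+d/g)\log d+d^9+d^2\log n\bigr)
\]
per vector, after preprocessing time $\bigoh(U+ND+d^2n\log n)$.
\end{lem}
\begin{proof}
We first remove ties and infinities as in~\cite{CFR}, working in the
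lexicographically ordered group $\mathbb Z\times\mathbb R\times\mathbb Z$. A
finite entry $x$ of $\bA$ becomes $(0,x,0)$ and an infinite one becomes
$(-1,0,0)$. The entry $\bb[j]$ is treated likewise, with last coordinate $j$. The
$d$ sums in a row are now distinct, and the column with the largest sum also
maximizes the original sum.

Say that $j$ \emph{beats} $k$ in row $i$ if
$\bA[i,j]+\bb[j]>\bA[i,k]+\bb[k]$, or equivalently if
\begin{equation}\label{eq:fredman}
 \bA[i,j]-\bA[i,k]>\bb[k]-\bb[j].
\end{equation}
The \emph{rank} of a column in row $i$ is the number of columns that beat it.

\runinsec{Buckets}
Let $G=d^3$. For every $(j,k)\in[d]^2$, the preprocessing sorts the rows by the
left side of~\eqref{eq:fredman}, in increasing order. It cuts the list into $G$
consecutive buckets of at most $\lceil n/G\rceil$ rows. Let
$\beta_{jk}(i)\in[G]$ be the bucket of row $i$.

Given $\bb$, the rows in which $j$ beats $k$ form a suffix of this list, which
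binary search finds. Let $\theta_{jk}$ be the bucket where the suffix starts, or
$G$ if it is empty. Call row $i$ \emph{exceptional} if
$\beta_{jk}(i)=\theta_{jk}$ for some $j,k$. At most
$d^2\lceil n/G\rceil\le 2n/d$ rows are exceptional, so we can list them and scan
them in $\bigoh(n)$ time. In every other row,
\begin{equation}\label{eq:bucket}
 j\text{ beats }k\iff\beta_{jk}(i)>\theta_{jk}.
\end{equation}

\runinsec{Counts}
Define a $0/1$ vector $\bv$ of length $d^3G^2=D$ by
\[
 \bv[k,j,l,\theta,\theta']=1\iff\theta=\theta_{jk}\text{ and }\theta'=\theta_{lj}.
\]
Split $[d]$ into $g$ \emph{bands} of $d/g$ columns. For a row $i$, a column $k$
and a band $J$, put
\begin{align*}
 c_1(i,k,J)&=\sum_{j\in J}\ \sum_{\theta<\beta_{jk}(i)}\ \sum_{\theta'\in[G]}
              \bv[k,j,1,\theta,\theta'],\\
 c_2(i,k,J)&=\sum_{j\in J}\ \sum_{l\in[d]}\ \sum_{\theta<\beta_{jk}(i)}\
              \sum_{\theta'<\beta_{lj}(i)}\bv[k,j,l,\theta,\theta'].
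\end{align*}
Each of these $N=2ndg$ numbers is the inner product of $\bv$ with a $0/1$ vector
that does not depend on $\bb$. These vectors are the rows of $\bX$, which we
build and preprocess in advance.

If row $i$ is not exceptional, \eqref{eq:bucket} shows that $c_1(i,k,J)$ is the
number of columns of $J$ that beat $k$, and that $c_2(i,k,J)$ is the sum of their
ranks. Algorithm~\ref{alg:strip} uses these counts to decide which band to scan.

\begin{algorithm}[ht]
\caption{$(\max,+)$-multiplication by a preprocessed $n\times d$ matrix}
\label{alg:strip}
\begin{algorithmic}[1]
\State compute all $\theta_{jk}$, build $\bv$, and call \textsc{load}$(\bv)$
\State solve the exceptional rows by scanning them
\For{every other row $i$}
  \State $k\gets1$
  \Loop
    \State \textsc{probe} $c_1(i,k,J)$ and $c_2(i,k,J)$ for all bands $J$
    \State $\rho\gets\sum_J c_1(i,k,J)$
    \If{$\rho=0$} output $k$ and the original sum $\bA[i,k]+\bb[k]$; leave the loop
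    \EndIf
    \State choose $J$ with $c_1(i,k,J)>0$ and
           $2c_2(i,k,J)\le(\rho-1)\,c_1(i,k,J)$ \label{line:choose}
    \State scan $J$ and let $k$ be its best column in row $i$
  \EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

\runinsec{Analysis}
The number $\rho$ is the rank of the pivot $k$, so the output is correct. Suppose
that $\rho>0$. The columns beating $k$ have ranks $0,\dots,\rho-1$, whence
\[
 \sum_J 2c_2(i,k,J)=\rho(\rho-1)=\sum_J(\rho-1)\,c_1(i,k,J).
\]
A band with $c_1=0$ also has $c_2=0$, so the band required in
Line~\ref{line:choose} exists. Its columns that beat $k$ have average rank at most
$(\rho-1)/2$, so the new pivot has rank at most $(\rho-1)/2$. Thus $\rho+1$ at
least halves in each round. A row needs at most $1+\log d$ rounds, each costing
$\bigoh(gP+d/g)$. Finding the $\theta_{jk}$ and writing $\bv$ takes
$\bigoh(d^2\log n+d^9)$ time. The preprocessing consists of $d^2$ sorts, writing
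$\bX$, and preprocessing $\bX$.
\end{proof}

Narrow matrices suffice, by the following form of~\cite[Lemma~3]{CFR}.

\begin{lem}\label{lem:strips}
Let $d\le n$. If Problem~\ref{prob:mul} on $n\times d$ matrices takes time $T$
after preprocessing time $U$, then on $n\times n$ matrices it takes time
$\bigoh((T+n)\,n/d)$ after preprocessing time $\bigoh(Un/d+n^2)$.
\end{lem}
\begin{proof}
Pad with $-\infty$ and cut the matrix and the vector into $\lceil n/d\rceil$
strips. Solve each strip and keep the best answer in each row.
\end{proof}

\section{Three tools for polynomials}\label{sec:tools}

The lemmas of this section are variants of known results. We prove them in the
form we need. Operations in the finite field $\F$ cost constant time. Arrays
indexed by tuples are stored as tries, so an access costs time polynomial in the
length of the tuple.

A \emph{down-set} is a set $\Lambda\subseteq\N^\nu$ such that
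$b\preceq a\in\Lambda$ implies $b\in\Lambda$. Let $\Pol(\Lambda)$ be the span
over $\F$ of the monomials $x^a$ with $a\in\Lambda$. Fix \emph{nodes}
$\xi_0,\dots,\xi_B\in\F$, possibly with repetitions, and let $o(u)$ be the number
of $u'<u$ with $\xi_{u'}=\xi_u$. For $a\in\{0,\dots,B\}^\nu$ define the point
$\xi_a$ and the exponent $o(a)$ coordinatewise, and let
\[
 \phi_a(f)=\text{the coefficient of }\zeta^{o(a)}\text{ in }f(\xi_a+\zeta),
 \qquad\zeta=(\zeta_1,\dots,\zeta_\nu).
\]
For distinct nodes, $\phi_a(f)$ is simply $f(\xi_a)$. The first lemma is Newton
interpolation on a down-set; see van der Hoeven and Schost~\cite{HS}.

\begin{lem}\label{lem:newton}
Let $\Lambda\subseteq\{0,\dots,B\}^\nu$ be a down-set.
\begin{enumerate}
\item[(a)] The map $f\mapsto(\phi_a(f))_{a\in\Lambda}$ is a bijection from
$\Pol(\Lambda)$ to $\F^\Lambda$. It and its inverse can be computed in
$|\Lambda|\,(\nu+B)^{\bigoh(1)}$ time.
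\item[(b)] If $\Lambda'\subseteq\N^\nu$ is any down-set and
$f\in\Pol(\Lambda')$, then some $\bar f\in\Pol(\Lambda\cap\Lambda')$ satisfies
$\bar f(\xi_a)=f(\xi_a)$ for all $a\in\Lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\xi_u=0$ for $u>B$, and let
$W_b(x)=\prod_{i=1}^\nu\prod_{u<b_i}(x_i-\xi_u)$. This polynomial is $x^b$ plus
terms with exponents $b'\preceq b$, $b'\ne b$. Hence the $W_b$ indexed by adown-set form a basis of the corresponding space $\Pol$.

(a) In one variable, the change from monomial coordinates to $W$-coordinates is
an invertible upper triangular matrix. The matrix $(\phi_a(W_b))_{a,b}$ is
invertible and lower triangular, because at $\xi_a$ the polynomial $W_b$ vanishes
to order exactly $o(a)$ if $b=a$, and to a higher order if $b>a$. In $\nu$
variables, our map is the composition of the $\nu$-th Kronecker powers of these
two matrices, each restricted to $\Lambda\times\Lambda$.

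Let $M$ be either matrix. If $M^{\otimes\nu}[a,b]\ne0$, then $a\preceq b$ or
$b\preceq a$. So, for $a,b\in\Lambda$, every tuple that takes some coordinates
from $a$ and the rest from $b$ lies in $\Lambda$. The restricted power can
therefore be applied one coordinate at a time without leaving $\Lambda$. Each
axis-parallel line meets $\Lambda$ in an initial segment, on which we apply a
leading principal submatrix of $M$. These submatrices are invertible, which
gives the inverse map and the time bound.

(b) Expand $f$ in the $W_b$ with $b\in\Lambda'$, and delete the terms with
$b\notin\Lambda$. If $b\notin\Lambda$ and $a\in\Lambda$, then $b_i>a_i$ for some
$i$, so $W_b(\xi_a)=0$.
\end{proof}

The second lemma evaluates a polynomial from derivatives stored on a subfield
grid. This is the method of Bhargava, Ghosh, Kumar and Mohapatra~\cite{BGKM},
which is closely related to multiplicity codes~\cite{KSY}.

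\begin{lem}\label{lem:local}
Let $p$ be prime and let $f\in\F_{p^2}[x_1,\dots,x_\nu]$ have total degree at
most $9p\nu$. From the coefficients of $f$ one can build, in
$(10\e p)^\nu(\nu p)^{\bigoh(1)}$ time, a structure that evaluates $f$ at any
point of $\F_{p^2}^\nu$ in $2^{5\nu}(\nu p)^{\bigoh(1)}$ time.
\end{lem}
\begin{proof}
Take $B=(9\nu+1)p-1$ and the nodes $\xi_u=u\bmod p$, so that
$o(u)=\lfloor u/p\rfloor$. The down-set
$\Lambda=\{a:\sum_i\lfloor a_i/p\rfloor\le9\nu\}$ contains the exponents of $f$.
Its size is $p^\nu\binom{10\nu}{\nu}\le(10\e p)^\nu$. Compute and store
$\phi_a(f)$ for all $a\in\Lambda$, by Lemma~\ref{lem:newton}(a). These numbers
are the Taylor coefficients of $f$ of total order at most $9\nu$ at all points of
$\F_p^\nu$. Write $f^{(o)}(\alpha)$ for the coefficient of $\zeta^o$ in
$f(\alpha+\zeta)$.

Fix $\iota\in\F_{p^2}\setminus\F_p$. Any query point can be written as
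$\alpha+\iota\beta$ with $\alpha,\beta\in\F_p^\nu$. The univariate polynomial
$\psi(\lambda)=f(\alpha+\lambda\beta)$ has degree at most $9p\nu\le B$. For each
$\tau\in\F_p$,
\[
 \psi(\tau+\lambda)\equiv\sum_{|o|\le9\nu}
 f^{(o)}(\alpha+\tau\beta)\,\beta^{o}\lambda^{|o|}\pmod{\lambda^{9\nu+1}}.
\]
The sum uses $\binom{10\nu}{\nu}\le(10\e)^\nu\le2^{5\nu}$ stored numbers. These
$p$ expansions give $\phi_0(\psi),\dots,\phi_B(\psi)$. Recover $\psi$ by the
univariate case of Lemma~\ref{lem:newton}(a), and return $\psi(\iota)$.
\end{proof}

Let $\sigma_k$ denote the $k$-th elementary symmetric polynomial. The third lemma
is a weak form of the straightening law for descent monomials; see Garsia and
Stanton~\cite{GS}.

\begin{lem}\label{lem:straighten}
Every monomial $x^a$ in $\nu$ variables is an integer combination of products
$x^\mu\sigma_{k_1}\cdots\sigma_{k_r}$ in which $k_1,\dots,k_r\in[\nu]$ and
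\[
 \max_i\mu_i<\nu,\qquad r\le\max_i a_i,\qquad k_1+\dots+k_r\le|a|.
\]
\end{lem}
\begin{proof}
We use induction on $\|a\|^2=\sum_i a_i^2$. By symmetry assume
$a_1\ge\dots\ge a_\nu$, and put $a_{\nu+1}=-1$. If $a_k-a_{k+1}\le1$ for all
$k\in[\nu]$, then $a_1<\nu$, and we take $\mu=a$ and $r=0$.

Otherwise choose $k$ with $a_k-a_{k+1}\ge2$. Write $1_H$ for the indicator vector
of $H\subseteq[\nu]$, and let $a'=a-1_{[k]}\in\N^\nu$. Then
\[
 x^a=\sigma_k\,x^{a'}-\sum_{|H|=k,\ H\ne[k]}x^{a'+1_H}.
\]
The first $k$ entries of $a'$ are strictly larger than the others. Therefore,
among sets of size $k$, the quantity
$\|a'+1_H\|^2=\|a'\|^2+k+2\sum_{i\in H}a'_i$ is maximized only by $H=[k]$, where
it equals $\|a\|^2$. Each exponent in the sum thus has smaller norm than $a$,
total degree $|a|$, and largest entry at most $a_1$. The exponent $a'$ has
smaller norm, total degree $|a|-k$, and largest entry $a_1-1$. Applying the
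induction hypothesis to all of them proves the claim.
\end{proof}

\section{An $n^{2-\Omega(1/\log\log n)}$ algorithm}

We now solve Problem~\ref{prob:entries}. In this section $z$ is an integer
parameter, and $\bigoh^*$ hides factors polynomial in $z$. Words are assumed to
hold $\Omega(\log N+z\log z)$ bits, which will be true in our application.

\begin{lem}\label{lem:main}
Fix an integer $\gamma\ge1$. For all sufficiently large $z$,
Problem~\ref{prob:entries} with $D=2^{\gamma z}$ can be solved with
\begin{itemize}
\item preprocessing time and space $N\,2^{\bigoh(z\log z)}$,
\item load time $\bigoh^*(N\,4^{-z})+2^{\bigoh(z\log z)}$,
\item probe time $\bigoh^*(2^{172z})$.
\end{itemize}
The hidden constants depend only on $\gamma$.
\end{lem}
\begin{proof}
Set
\[
 w=32,\qquad K=2^{12},\qquad t=\gamma z,\qquad \ell=20wt.
\]
The entries of $\bX\bv$ lie between $0$ and $D=2^t$. By the prime number theorem,
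the primes in $(2w\ell,4w\ell]$ have product $\e^{(2+o(1))w\ell}>D$. There are
$\bigoh(z)$ of them. By Chinese remaindering it suffices to solve the problem
modulo each of these primes, with a separate structure.

Fix such a prime $p=\Theta(z)$. Let $\F=\F_{p^2}$ and $\Delta=15wp$. Since
$p>15w$, we can choose distinct nodes $\xi_0,\dots,\xi_\Delta\in\F$.

\runinsec{Variables}
We use variables $x$ indexed by $[\ell]\times[K]\times[w]$. For $i\in[\ell]$ and
$\kappa\in[K]$, the $w$ indices that begin with $(i,\kappa)$ form a \emph{cell},
which lies in \emph{layer} $i$.

The fraction of words in $[K]^\ell$ that agree with a given word in at least $t$
positions is at most
\[
 \binom{\ell}{t}K^{-t}\le(20w\e/K)^t\le2^{-t}.
\]
A greedy choice therefore gives $D=2^t$ words, any two of which agree in fewer
than $t$ positions. The $j$-th word selects one cell in every layer. Let $S_j$ be
the union of these cells. Then
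\begin{equation}\label{eq:design}
 |S_j|=w\ell,\qquad |S_j\cap S_{j'}|\le wt=\ell/20\quad(j\ne j').
\end{equation}

Divide the layers into $\ell/z=\bigoh(1)$ \emph{segments} of $z$ layers. A
\emph{window} is a union of $z$ cells, one from each layer of some segment. There
are $\bigoh(2^{12z})$ windows, and each $S_j$ is a disjoint union of $\ell/z$ of
them.

\runinsec{Points}
Consider the down-set
\[
 \Omega=\{a\in\N^{\ell Kw}:\ |a_C|\le\Delta\text{ for every cell }C\},
\]
which has $\binom{\Delta+w}{w}^{\ell K}=2^{\bigoh(z\log z)}$ elements. For a
union $Z$ of cells, let $\Omega^{-Z}$ be the projection of $\Omega$ onto the
coordinates outside $Z$, and define the smaller down-set
\[
 \Omega_Z=\{a\in\Omega:\ |a_Z|\le9p|Z|\}.
\]
If $Z$ consists of $u$ cells, then
\begin{equation}\label{eq:size}
 |\Omega_Z|\ \le\ (10\e p)^{|Z|}\,|\Omega^{-Z}|\ \le\ 2^{-14u}\,|\Omega|.
\end{equation}
The first inequality holds because $a_Z$ takes at most
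$\binom{(9p+1)|Z|}{|Z|}\le(10\e p)^{|Z|}$ values. For the second, note that
$|\Omega|=\binom{\Delta+w}{w}^u|\Omega^{-Z}|$. Using
$w!\le\e\sqrt w\,(w/\e)^w$, we get
\[
 \binom{\Delta+w}{w}\ge\frac{\Delta^w}{w!}\ge\frac{(15\e p)^w}{\e\sqrt w}
 \ge2^{14}(10\e p)^w,
\]
since $(3/2)^{32}>2^{18}$ and $\e\sqrt{32}<2^4$.

Pad $\bX$ with zero rows and cut it into $\lceil N/|\Omega|\rceil$ \emph{slabs}
of $|\Omega|$ rows. Each slab has its own tables. We describe one slab, and index
its rows by $a\in\Omega$. By Lemma~\ref{lem:newton}(a), each column $j$ has a
polynomial $F_j\in\Pol(\Omega)$ with
\[
 F_j(\xi_a)=\bX[a,j]\qquad(a\in\Omega).
\]

\runinsec{Addresses}
For $k\in[w\ell]$ put $g_{j,k}=\sigma_k(x_{S_j})$. We encode the vector $\bv$ by
the polynomials
\[
 h_k=\sum_{j=1}^{D}\bv[j]\,g_{j,k},\qquad h=(h_1,\dots,h_{w\ell}).
\]
The \emph{address} of row $a$ is $h(\xi_a)\in\F^{w\ell}$. It is the same in all
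slabs. Both $g_{j,k}$ and $h_k$ have total degree at most $k$. Moreover, each
$g_{j',k}$ is multilinear in the variables of $S_{j'}$, so~\eqref{eq:design}
gives
\begin{equation}\label{eq:others}
 \deg_{S_j}\bigl(h_k-\bv[j]\,g_{j,k}\bigr)\le\ell/20 .
\end{equation}

\runinsec{Tables}
Fix $j$. In a monomial of $F_j$, each exponent is at most $\Delta$, and the
exponents in $S_j$ sum to at most $\ell\Delta$. Apply Lemma~\ref{lem:straighten}
to the $S_j$-part of every monomial. This writes $F_j$ as a sum of terms
\begin{equation}\label{eq:terms}
 M(x)\prod_{i=1}^{r}g_{j,k_i},\qquad
 \deg_{S_j}M\le(w\ell)^2,\quad r\le\Delta,\quad \sum_{i=1}^r k_i\le\ell\Delta,
\end{equation}
where $M$ is a scalar multiple of a monomial. Introduce new variables
$\eta=(\eta_1,\dots,\eta_{w\ell})$. Substituting
$g_{j,k}=\eta_k+(g_{j,k}-\eta_k)$ expands each term as
\begin{equation}\label{eq:expand}
 \sum_{I\subseteq[r]}M(x)\prod_{i\in I}\eta_{k_i}
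 \prod_{i\notin I}(g_{j,k_i}-\eta_{k_i}).
\end{equation}
Call a summand \emph{heavy} if $\sum_{i\in I}k_i>\sum_{i\notin I}k_i$, and
\emph{light} otherwise. Let $Q_j(x,\eta)$ be the sum of the heavy summands of all
the terms. Then $F_j(x)-Q_j(x,\eta)$ is the sum of the light ones. None of this
depends on $\bv$.

Besides $\bX$, the preprocessing stores
\[
 T_j[a,\eta]=Q_j(\xi_a,\eta)\quad(j\in[D]),\qquad
 T[a,\eta]=\sum_{j=1}^D T_j[a,\eta],
\]
for all $a\in\Omega$ and all $\eta\in\F^{w\ell}$.

\runinsec{The errors have low degree}
Given $\bv$, define the error of column $j$ to be the polynomial
\[
 R_j(x)=Q_j(x,h(x))-\bv[j]\,F_j(x).
\]
For every $a\in\Omega$, the definitions give, in $\F$,
\begin{align}
 R_j(\xi_a)&=T_j[a,h(\xi_a)]-\bv[j]\,\bX[a,j],\label{eq:errorvalue}\\
 (\bX\bv)[a]&=T[a,h(\xi_a)]-\sum_{j=1}^D R_j(\xi_a).\label{eq:answer}
\end{align}
The key claim is that
\begin{equation}\label{eq:key}
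 \deg_{S_j}R_j\le9p|S_j|.
\end{equation}
We prove it in two cases, measuring all degrees in the variables of $S_j$.
\begin{itemize}
\item If $\bv[j]=0$, then $R_j$ is the sum of the heavy summands
of~\eqref{eq:expand}, with $\eta=h$. By~\eqref{eq:others}, each factor $h_{k_i}$
with $i\in I$ has degree at most $\ell/20$. The factors with $i\notin I$ together
have degree at most $\sum_{i\notin I}k_i\le\ell\Delta/2$.
\item If $\bv[j]=1$, then $-R_j$ is the sum of the light summands, with $\eta=h$.
By~\eqref{eq:others}, each factor $g_{j,k_i}-h_{k_i}$ with $i\notin I$ has degree
at most $\ell/20$. The factors with $i\in I$ together have degree at most
$\sum_{i\in I}k_i\le\ell\Delta/2$.
\end{itemize}
In both cases, using~\eqref{eq:terms}, $\Delta=15wp$ and $p>2w\ell$,
\[
 \deg_{S_j}R_j\le(w\ell)^2+\frac{\ell\Delta}{20}+\frac{\ell\Delta}{2}
 \le(0.5+0.75+7.5)\,pw\ell\le9p|S_j|.
\]

By~\eqref{eq:key} and Lemma~\ref{lem:newton}(b), some
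$\bar R_j\in\Pol(\Omega_{S_j})$ agrees with $R_j$ at all points $\xi_a$ with
$a\in\Omega$. By Lemma~\ref{lem:newton}(a), this $\bar R_j$ is already determined
by the values of $R_j$ at the rows in $\Omega_{S_j}$.

\runinsec{Loading}
First compute and store the addresses $h(\xi_a)$ for all $a\in\Omega$, directly
from their definition. Then do the following for each slab.
\begin{enumerate}
\item For each $j$, obtain $R_j(\xi_a)$ for all $a\in\Omega_{S_j}$
from~\eqref{eq:errorvalue}. Interpolate the coefficients of $\bar R_j$ by
Lemma~\ref{lem:newton}(a).
\item Start with $P_Z=0$ for every window $Z$. If $x^b$ is a monomial of
$\bar R_j$, then $|b_{S_j}|\le9p|S_j|$. Hence one of the windows $Z$ that
partition $S_j$ satisfies $|b_Z|\le9p|Z|$. Add the monomial, with its
coefficient, to $P_Z$ for the first such $Z$. Doing this for all $j$ and $b$
yields
\begin{equation}\label{eq:windows}
 \sum_{j=1}^D\bar R_j=\sum_Z P_Z,\qquad P_Z\in\Pol(\Omega_Z).
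\end{equation}
\item For each window $Z$, view $P_Z$ as a polynomial in the variables of $Z$.
It has at most $(10\e p)^{|Z|}$ coefficients, each in $\Pol(\Omega^{-Z})$.
Evaluate them at all points $\xi_{a'}$ with $a'\in\Omega^{-Z}$, by
Lemma~\ref{lem:newton}(a). For each $a'$ this gives a polynomial $P_{Z,a'}$ in
$|Z|$ variables, of total degree at most $9p|Z|$. Build the structure of
Lemma~\ref{lem:local} for each $P_{Z,a'}$.
\end{enumerate}

\runinsec{Probing}
Locate the slab and the index $a\in\Omega$ of the requested row. For each window
$Z$, let $a'$ be the part of $a$ outside $Z$, and compute
$P_Z(\xi_a)=P_{Z,a'}(\xi_{a_Z})$ by Lemma~\ref{lem:local}. Return
\[
 T[a,h(\xi_a)]-\sum_Z P_Z(\xi_a).
\]
By~\eqref{eq:answer} and~\eqref{eq:windows}, this is $(\bX\bv)[a]$ modulo $p$.

\runinsec{Time analysis}
The number of variables, $p$ and $\Delta$ are all $\bigoh(z)$. The addresses cost
$\bigoh^*(D|\Omega|)=2^{\bigoh(z\log z)}$, once for all slabs. Within a slab,
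\eqref{eq:size} bounds the cost of interpolating the $\bar R_j$ and distributing
their monomials by
\[
 \bigoh^*\Bigl(\sum_j|\Omega_{S_j}|\Bigr)=\bigoh^*(2^{t-14\ell}\,|\Omega|)
 =\bigoh^*(4^{-z}|\Omega|).
\]
Initializing $P_Z$ and performing Step~3 cost
$\bigoh^*((10\e p)^{|Z|}|\Omega^{-Z}|)=\bigoh^*(2^{-14z}|\Omega|)$ for one window,
again by~\eqref{eq:size}. Over the $\bigoh(2^{12z})$ windows this is also
$\bigoh^*(4^{-z}|\Omega|)$. The slabs have at most $N+|\Omega|$ rows in total,
which gives the stated load time.

A probe makes one lookup in $T$ and $\bigoh(2^{12z})$ evaluations. Each
evaluation is in $wz=32z$ variables and costs $\bigoh^*(2^{160z})$. The total is
$\bigoh^*(2^{172z})$.

\runinsec{Preprocessing}
The greedy choice of words takes $2^{\bigoh(z)}$ time. In our use of
Lemma~\ref{lem:straighten} there are at most $(w\ell)^{w\ell}(\Delta+1)^{w\ell}$
distinct products $x^\mu\sigma_{k_1}\cdots\sigma_{k_r}$, each of degree less than
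$w\ell+\Delta$ in every variable. So~\eqref{eq:terms} can be found by solving
linear systems of size $2^{\bigoh(z\log z)}$ over $\F$, and it has
$2^{\bigoh(z\log z)}$ terms. Each term has at most $2^\Delta=2^{\bigoh(z)}$
summands in~\eqref{eq:expand}. The tables of a slab have
$(D+1)\,|\Omega|\,p^{2w\ell}=2^{\bigoh(z\log z)}$ entries, and each entry is
computed by direct evaluation. Thus a slab takes $2^{\bigoh(z\log z)}$ time and
space, and there are at most $N$ slabs.
\end{proof}

The exponent $172$ does not depend on $\gamma$. We can therefore choose the width
of a strip much larger than the probe time, and fix $\gamma$ afterwards.

\begin{thm}\label{thm:mul}
There is an absolute constant $c>0$ such that the following holds for every fixed
$\eps\in(0,1]$. Any $\bA\in\Rinf^{n\times n}$ can be preprocessed
deterministically in $\bigoh(n^{2+\eps})$ time and space so that, for every
$\bb\in\Rinf^n$, the product $\bA*\bb$ and a maximizing column for each row are
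found deterministically in worst-case time
\[
 \bigoh\bigl(n^{2-c\eps/\log\log n}\bigr).
\]
\end{thm}
\begin{proof}
We may assume that $n$ is large. For a constant $c_0\in(0,1)$, let
\[
 z=\Bigl\lfloor\frac{c_0\eps\log n}{\log\log n}\Bigr\rfloor,\qquad
 g=2^z,\qquad d=2^{174z}.
\]
Then $d^9=2^{\gamma z}$ with $\gamma=1566$, and $z\log z\le c_0\eps\log n$. Since
$\gamma$ is an absolute constant, we can fix an absolute $c_0$ so small that
$d^{11}$ and the terms $2^{\bigoh(z\log z)}$ of Lemma~\ref{lem:main} are all at
most $n^{\eps/2}$. In particular $n\ge d^3$.

For $N=2ndg$, Lemma~\ref{lem:main} provides load and probe times with
\[
 L=\bigoh^*(nd\,2^{-z}),\qquad gP=\bigoh^*(2^{173z})=\bigoh^*(d\,2^{-z}).
\]
Also $d/g=d\,2^{-z}$ and $d^9+d^2\log n=\bigoh(n)$. By Lemma~\ref{lem:reduce}, an
$n\times d$ strip takes $\bigoh^*(nd\,2^{-z})$ time per vector, after
$\bigoh(n^{1+\eps})$ preprocessing. By Lemma~\ref{lem:strips}, the whole matrix
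takes
\[
 \bigoh^*(n^22^{-z})=\bigoh(n^22^{-z/2})
\]
time per vector, after $\bigoh(n^{2+\eps})$ preprocessing. Take $c=c_0/2$.
\end{proof}

Our main result follows.

\begin{thm}\label{thm:mapd}
Fix $\eps\in(0,1]$, and let $c$ be as in Theorem~\ref{thm:mul}. After
$\bigoh(n^{2+\eps})$ preprocessing of the transition matrix, the \textsc{mapd}
problem for any time-homogeneous HMM of size $n$ and any $m\ge1$ observations can
be solved exactly and deterministically in time
\[
 \bigoh\bigl(m\,n^{2-c\eps/\log\log n}\bigr).
\]
The algorithm is online. It computes the Viterbi scores and back-pointers for
each observation in worst-case time $\bigoh(n^{2-c\eps/\log\log n})$, before
reading the next one.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:viterbi} to the algorithm of Theorem~\ref{thm:mul}, and
follow the back-pointers at the end.
\end{proof}

For $m\ge n^{2\eps}$ the stated running time also covers the preprocessing. The
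tables depend only on $\mathcal T$, so the emission probabilities may be
arbitrary and may change from one step to the next.

\section{Conclusion and future works}

We have increased the saving in the decoding theorem of~\cite{CFR} from $\log n$
to $n^{\Omega(1/\log\log n)}$, with no new assumption on the model or on the
observations. The algorithm remains exact, deterministic and online. It rests on
the fact that one table lookup can stand in for a long inner product, up to an
error that few rows determine. Three questions remain.
\begin{itemize}
\item Can online $(\max,+)$-multiplication over the reals be done in
$\bigoh(n^{2-\delta})$ time after polynomial preprocessing? To save a factor
$2^{\Theta(z)}$ we need slabs and tables of size $2^{\Theta(z\log z)}$, and this
is where the $\log\log n$ comes from.
\item Can the same query time be reached with $\bigoh(n^2)$ space?
\item Is there a version of coded lookups with constants small enough to help on
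models of realistic size?
\end{itemize}

\end{document}
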